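# A Short Proof of Sparse Recovery by White Random Convolution

Claude

*Autonomous unpublished manuscript*

*Abstract*—Convolution with a Gaussian or Bernoulli white waveform, observed at $m$ fixed locations, is revisited. Xiang, Li and Li stated that an $n$-dimensional signal which is $S$-sparse with random signs, in a basis of coherence $\mu$ with the Fourier basis, is recovered with probability exceeding $1-\delta$ from $O(\mu^2S\log(n/\delta)^{3/2})$ samples (with exponent $5/2$ in their Bernoulli theorem). This paper gives a short, self-contained proof that $O(\mu^2S\log(n/\delta))$ samples suffice for both waveforms, with explicit constants. It rests on Gaussian integration by parts and Jensen's inequality. No concentration theorem, decoupling, noncommutative Khintchine inequality, covering argument or combinatorial count is used.

## I. INTRODUCTION

A SIGNAL with a sparse expansion can often be determined from far fewer linear measurements than it has entries. Let $\Psi=[\psi_1,\dots,\psi_n]$ be a real or complex orthobasis, and let $x=\Psi\alpha$, where $\alpha$ has $S$ non-zero entries. An $m\times n$ sensing matrix $\Phi$ produces the data $y=\Phi x$, and $\alpha$ is estimated by *$\ell_1$-minimization*,

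$$\hat\alpha=\arg\min_\beta\|\beta\|_{\ell_1}\quad s.t.\quad \Phi\Psi\beta=y. \tag{1.1}$$

Xiang, Li and Li [1] studied the case in which $\Phi$ is a random convolution followed by deterministic subsampling. The purpose of this paper is to prove their two recovery theorems by a simpler argument, which also needs fewer samples.

Throughout, $\|\cdot\|$ is the $\ell_2$-norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\top$ and $*$ denote the transpose and the adjoint, and $\langle u,v\rangle=u^*v$.

### 1.1 White random convolution

The waveform $h=[h_1,\dots,h_n]^\top$ has independent entries, either standard Gaussian or uniform on $\{-1,1\}$. The convolution matrix is $H_{kj}=h_{j-k+1}$, with indices modulo $n$. The sensing matrix $\Phi=H^\Omega$ consists of the rows indexed by a fixed set $\Omega$ of size $m$. As in [1], let $F_{kj}=e^{-2\pi i(k-1)(j-1)/n}$ and

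$$\mu=\mu(F,\Psi)=\max_{k,s}|(F\Psi)_{ks}|.$$

Put $A=m^{-1/2}H^\Omega\Psi$. Each column of $A$ is linear in the waveform:

$$A=[V_1h,\dots,V_nh],\qquad (V_s)_{kj}=m^{-1/2}\psi_s(j+k-1),\quad k\in\Omega .$$

The proof uses only two properties of this model,

$$\operatorname{Tr}(V_s^*V_t)=\delta_{st},\qquad \|V_s\|\le \mu/\sqrt m. \tag{1.2}$$

The first holds because corresponding rows of $\sqrt m\,V_s$ and $\sqrt m\,V_t$ are $\psi_s$ and $\psi_t$ shifted by the same amount. For the second, $\sqrt m\,V_s$ is a submatrix of the $n\times n$ matrix $C=[\psi_s(j+k-1)]$. Since $CF=\bar F\operatorname{diag}(F\psi_s)$ and $F/\sqrt n$ is unitary, $\|C\|=\|F\psi_s\|_\infty\le\mu$.

### 1.2 Main results

The first theorem treats the Gaussian ensemble.

**Theorem 1.1**: *Fix an orthobasis $\Psi$, a support $T$ of size $S\ge1$, a sampling set $\Omega$ of size $m$, and $0<\delta<1$. Let $h$ be a Gaussian white waveform, and let $z$ be uniform on $\{-1,1\}^T$ and independent of $h$. If*

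$$m\ge 256\,\mu^2S\,\lceil\log(4n/\delta)\rceil ,$$

*then the following holds with probability exceeding $1-\delta$. Every $\alpha$ with support $T$ and signs $z$ is the unique solution of (1.1) for the data $y=H^\Omega\Psi\alpha$.*

The second treats the symmetrical Bernoulli ensemble.

**Theorem 1.2**: *The same conclusion holds for a symmetrical Bernoulli white waveform if*

$$m\ge 640\,\mu^2S\,\lceil\log(4n/\delta)\rceil .$$

These contain Theorems 1.1 and 1.2 of [1]. With $L=\log(n/\delta)$, the hypotheses there imply $m>K\mu^2SL^{3/2}$ and $m>K\mu^2SL^{5/2}$, respectively. The case $n=1$ is trivial. For $n\ge2$ we have $L\ge\log 2$, so $\lceil\log(4n/\delta)\rceil\le 8\min(L^{3/2},L^{5/2})$, and $K=5120$ serves for both.

### 1.3 Related works

Like [1], this paper follows the plan of Candès and Romberg [2]. One shows that the columns on $T$ are well conditioned, and then uses the random signs to bound the dual vector of Fuchs [3] and Tropp [4].

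In [1] both steps rest on a tail bound, Lemma 3.1 there, derived from the concentration of Lipschitz functions. That bound is not correct as stated. For $\Psi=I$ and $S=1$ it asserts that $\Pr(|\chi_m^2/m-1|>r)<e^2e^{-mr/2}$ for $r>2/m$. At $r=m^{-1/2}$ the left side has a positive limit, while the right side tends to zero. The exponent $3/2$ in [1] comes from this linear dependence on $r$, so a different argument is needed.

For $\Psi=I$ and Bernoulli waveforms, Rauhut proved recovery from $O(S\log^3(n/\delta))$ samples [5], and later from $O(S\log^2(n/\delta))$ samples [6]. He used decoupling and an iterated noncommutative Khintchine inequality, and the conditioning step alone costs two logarithms. James and Rauhut [7] reached $O(S\log(n/\delta))$ for $\Psi=I$ with Bernoulli or Steinhaus waveforms, so the rate is not new in that case. (Only the stated result of [7] is compared here; I have not seen its proof.) Krahmer, Mendelson and Rauhut [8] obtained recovery of all sparse vectors at once from $O(S\log^2S\log^2n)$ samples by generic chaining. The results in [9] and [10] require random sampling locations.

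The closest work in method is that of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [11]; see also Heidary [12]. They let a Gaussian matrix act on polynomials of low degree, split it into its classical creation and annihilation parts, and apply the commutation relation. Section 3.1 uses this device, and the bound on the last term of (3.4) is a form of their Proposition 1.3. Their main theorems are upper bounds on norms. The observation here is that, under (1.2), the creation part is almost an isometry and the annihilation part is small. One short computation therefore controls the smallest singular value as well as the largest.

The second simplification is to replace the random signs by a random point of a sphere. This removes the inverse Gram matrix from the dual vector and leaves a scalar quadratic form, which is handled by the usual Gaussian computation behind the Hanson–Wright inequality [13]. Both uses of Jensen's inequality below are instances of the standard contraction argument [14, Ch. 4]. All of these steps are proved in full.

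## II. APPLICATIONS

Section III uses only (1.2), and the length of $h$ plays no role in it. The theorems therefore also cover the following versions of the two systems discussed in [1].

### 2.1 Coded aperture

Let an image of $n$ pixels be convolved periodically with a two-dimensional white mask and read at $m$ fixed pixels. The rows of $\sqrt m\,V_s$ are two-dimensional shifts of $\psi_s$. Hence (1.2) holds, with $\mu$ defined by the two-dimensional Fourier matrix.

### 2.2 Radar

The range response to a long noise waveform is the non-periodic convolution $y_k=\sum_{l=1}^n h_{k-l}x_l$. Each row of $\sqrt m\,V_s$ is a shifted, reversed and zero-padded copy of $\psi_s$, and the matrix is a submatrix of convolution by $\psi_s$ on $\ell_2(\mathbb Z)$. Hence (1.2) holds with $\mu=\max_s\sup_\theta|\sum_l\psi_s(l)e^{-il\theta}|$.

## III. THEORY

Let $A_T$ consist of the columns of $A$ indexed by $T$, and write

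$$\varepsilon=\mu^2S/m,\qquad X=A_T^*A_T-I,\qquad v_t=A_T^*V_th\quad(t\notin T).$$

The waveform is Gaussian in Sections 3.1 and 3.2.

### 3.1 Isometry verification on a fixed support

By (1.2), $E\|A_Tf\|^2=\|f\|^2$ for every constant vector $f$. Lemma 3.1 shows that this remains almost true when $f$ is a polynomial of low degree in $h$. Theorem 3.2 then takes for $f$ the columns of the powers of $X$.

**Lemma 3.1**: *Let $f=(f_s)_{s\in T}$ be a vector of complex polynomials in $h$ of degree at most $k$, with $E\|f\|^2=1$. If $k\varepsilon\le1/9$, then*

$$\big|E\|A_Tf\|^2-1\big|\le3\sqrt{k\varepsilon}. \tag{3.1}$$

The idea is to write multiplication by $h_j$ as a derivative plus its adjoint.

**Proof**

Let $\partial_j=\partial/\partial h_j$. By Gaussian integration by parts, its adjoint on polynomials, for the inner product $E\,\bar\phi\chi$, is $\partial_j^*=h_j-\partial_j$. The product rule gives $\partial_i\partial_j^*=\delta_{ij}+\partial_j^*\partial_i$, so

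$$E\,\overline{\partial_i^*\phi}\;\partial_j^*\chi=\delta_{ij}\,E\,\bar\phi\chi+E\,\overline{\partial_j\phi}\;\partial_i\chi . \tag{3.2}$$

The self-adjoint operator $\sum_j\partial_j^*\partial_j=\sum_j(h_j\partial_j-\partial_j^2)$ sends a monomial of degree $d$ to $d$ times itself plus terms of lower degree. Its eigenvalues on polynomials of degree at most $k$ are thus at most $k$, which means

$$E\|\nabla\phi\|^2\le k\,E|\phi|^2\qquad(\deg\phi\le k). \tag{3.3}$$

Now split $A_Tf=\sum_{s\in T}f_sV_sh=u+r$, where

$$u=\sum_{s\in T}V_s\,(\partial_j^*f_s)_j,\qquad r=\sum_{s\in T}V_s\nabla f_s .$$

By (3.2) and $\operatorname{Tr}(V_s^*V_t)=\delta_{st}$,

$$
\begin{aligned}
E\|u\|^2&=\sum_{s,t\in T}\sum_{i,j}(V_s^*V_t)_{ij}\,E\,\overline{\partial_i^*f_s}\;\partial_j^*f_t\\
&=1+E\sum_{s,t\in T}(\nabla f_t)^\top V_s^*V_t\,\overline{\nabla f_s}.
\end{aligned}\tag{3.4}
$$

Since $\|V_s\|\le\mu/\sqrt m$, both $\|r\|^2$ and the modulus of the last sum are at most

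$$\frac{\mu^2}{m}\Big(\sum_{s\in T}\|\nabla f_s\|\Big)^2\le\varepsilon\sum_{s\in T}\|\nabla f_s\|^2 .$$

By (3.3), this has expectation at most $k\varepsilon$. So $E\|r\|^2\le k\varepsilon$ and $|E\|u\|^2-1|\le k\varepsilon$. The Cauchy–Schwarz inequality and $k\varepsilon\le1/9$ give

$$\big|E\|u+r\|^2-1\big|\le2k\varepsilon+2\sqrt{k\varepsilon(1+k\varepsilon)}\le3\sqrt{k\varepsilon}.$$

∎

**Theorem 3.2**: *If $p\ge1$ is an integer and $18p\varepsilon\le1$, then*

$$E\|X\|^{2p}\le S\,(18p\varepsilon)^p. \tag{3.5}$$

**Proof**

Let $\mathcal P$ be the finite-dimensional space of $\mathbb C^T$-valued polynomials of degree at most $2p$, with inner product $E\langle f,f'\rangle$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$. The operator $f\mapsto\Pi(Xf)$ on $\mathcal P$ is self-adjoint, and its quadratic form is $E\|A_Tf\|^2-E\|f\|^2$. By Lemma 3.1 with $k=2p$, its norm is at most $\sqrt{18p\varepsilon}$.

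The entries of $X$ have degree at most two. If $\deg f\le2p-2$, then $Xf$ already lies in $\mathcal P$, and so

$$E\|Xf\|^2\le18p\varepsilon\,E\|f\|^2 .$$

Apply this to $f=e_s,Xe_s,\dots,X^{p-1}e_s$, where $e_s$ is a coordinate vector. It follows that $E\|X^pe_s\|^2\le(18p\varepsilon)^p$. Since $X$ is Hermitian, $\|X\|^{2p}\le\sum_{s\in T}\|X^pe_s\|^2$, which proves (3.5). ∎

### 3.2 Proof of the main theorem for the Gaussian ensemble

Two scalar estimates control the dual vector. The first replaces the signs by a vector with no preferred direction.

**Lemma 3.3**: *Let $z$ be uniform on $\{-1,1\}^T$, and let $\xi$ be uniform on the sphere of radius $2\sqrt S$ in $\mathbb C^T$. For fixed vectors with $\|w\|\le\|v\|$,*

$$E\,e^{|\langle w,z\rangle|}\le E\,e^{|\langle v,\xi\rangle|}.$$

**Proof**

Take $\xi=2\sqrt S\,g/\|g\|$, with $g$ standard Gaussian in $\mathbb R^{2S}\cong\mathbb C^T$, and take $z_s=\operatorname{sgn}\operatorname{Re}\xi_s$. By symmetry, $E(\xi\mid z)=cz$ with $c=E|\operatorname{Re}\xi_s|$. As $\xi$ is independent of $\|g\|$, and $E\|g\|\le\sqrt{2S}$,

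$$c=\frac{2\sqrt S\sqrt{2/\pi}}{E\|g\|}\ge\frac2{\sqrt\pi}>1 .$$

Jensen's inequality now gives $Ee^{|\langle w,z\rangle|}\le Ee^{|\langle w,\xi\rangle|}$. By unitary invariance, the right side depends only on $\|w\|$, and it increases with $\|w\|$. ∎

**Lemma 3.4**: *Fix $t\notin T$ and $\xi\in\mathbb C^T$ with $\|\xi\|=2\sqrt S$. If $0\le12\lambda\varepsilon\le1$, then*

$$E\,e^{\lambda|\langle v_t,\xi\rangle|}\le4\,e^{16\lambda^2\varepsilon}. \tag{3.6}$$

**Proof**

We have $\langle v_t,\xi\rangle=h^\top Mh$ with $M=V_t^*\sum_{s\in T}\xi_sV_s$. By (1.2),

$$\operatorname{Tr}M=0,\qquad\|M\|_F\le\frac{\mu}{\sqrt m}\|\xi\|=2\sqrt\varepsilon,\qquad\|M\|\le\frac{\mu^2}{m}\|\xi\|_{\ell_1}\le2\varepsilon .$$

Every complex number $q$ satisfies $|q|\le\operatorname{Re}(\omega q)$ for one of the four numbers $\omega=\pm1\pm i$. So it suffices to show, for each $\omega$, that $Ee^{h^\top Qh}\le e^{16\lambda^2\varepsilon}$, where $Q$ is the symmetric part of the real matrix $\lambda\operatorname{Re}(\omega M)$.

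The eigenvalues $b_j$ of $Q$ satisfy $\sum b_j=0$, $\sum b_j^2\le8\lambda^2\varepsilon$ and $|b_j|\le2\sqrt2\,\lambda\varepsilon\le1/4$. Diagonalize $Q$ and use $-\log(1-a)\le a+a^2$ for $|a|\le1/2$. This gives

$$Ee^{h^\top Qh}=\prod_j(1-2b_j)^{-1/2}\le\exp\sum_j(b_j+2b_j^2)\le e^{16\lambda^2\varepsilon}.$$

∎

**Proof of Theorem 1.1**

Let $p=\lceil\log(4n/\delta)\rceil$, so that $256p\varepsilon\le1$. Let $G$ be the event $\|X\|\le1/2$. By (3.5) and Markov's inequality,

$$\Pr(G^c)\le S(72p\varepsilon)^p\le Se^{-p}.$$

On $G$ the matrix $A_T$ is injective, and we define the *dual vector*

$$\eta=A^*A_T(I+X)^{-1}z .$$

It equals $z$ on $T$. For $t\notin T$ we have $\eta_t=\langle w_t,z\rangle$, where $w_t=(I+X)^{-1}v_t$ depends only on $h$ and satisfies $\|w_t\|\le2\|v_t\|$.

For each fixed $h\in G$, apply Lemma 3.3 to the vectors $2pw_t$ and $4pv_t$, with $\xi$ independent of $h$. Then exchange the expectations and apply (3.6) with $\lambda=4p$:

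$$
\begin{aligned}
\Pr\big(G,\ |\eta_t|\ge1\big)&\le e^{-2p}\,E_h\big[1_G\,E_z\,e^{2p|\langle w_t,z\rangle|}\big]\\
&\le e^{-2p}\,E_\xi E_h\,e^{4p|\langle v_t,\xi\rangle|}\\
&\le4e^{-2p+256p^2\varepsilon}\le4e^{-p}.
\end{aligned}
$$

Hence $G$ holds and $|\eta_t|<1$ for all $t\notin T$, except on an event of probability at most

$$Se^{-p}+4(n-S)e^{-p}<4ne^{-p}\le\delta .$$

Outside that event, let $\alpha$ have support $T$ and signs $z$, and suppose $A\beta=A\alpha$ with $\beta\ne\alpha$. Since $A_T$ is injective, $\beta$ has a non-zero entry off $T$. Since $\eta$ lies in the range of $A^*$,

$$\|\alpha\|_{\ell_1}=\langle\eta,\alpha\rangle=\langle\eta,\beta\rangle\le\sum_t|\eta_t||\beta_t|<\|\beta\|_{\ell_1}.$$

So $\alpha$ is the unique solution of (1.1). ∎

### 3.3 Symmetrical Bernoulli ensemble

The proof of Theorem 1.1 used the distribution of $h$ only through (3.5) and (3.6). Both pass to Bernoulli waveforms by conditioning.

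**Proof of Theorem 1.2**

Take $h_j=\operatorname{sgn}g_j$, where $g$ is a Gaussian white waveform. Then $E(g_ig_j\mid h)=\frac2\pi h_ih_j$ for $i\ne j$, and $E(g_j^2-1\mid h)=0=h_j^2-1$. That is,

$$hh^\top-I=\tfrac\pi2\,E\big(gg^\top-I\mid h\big).$$

By (1.2), $(A^*A-I)_{st}=\operatorname{Tr}\big(V_s^*V_t(hh^\top-I)\big)$. So $X$ and $v_t$, which are blocks of $A^*A-I$, are linear in $hh^\top-I$. Jensen's inequality gives

$$E\|X(h)\|^{2p}\le E\big\|\tfrac\pi2X(g)\big\|^{2p},\qquad Ee^{\lambda|\langle v_t(h),\xi\rangle|}\le Ee^{\frac\pi2\lambda|\langle v_t(g),\xi\rangle|}.$$

Since $(\pi/2)^2<5/2$, Theorem 3.2 and Lemma 3.4 hold for $h$ when $\varepsilon$ is replaced throughout by $\varepsilon'=5\varepsilon/2$. The assumption on $m$ says that $256p\varepsilon'\le1$ for $p=\lceil\log(4n/\delta)\rceil$. The proof of Theorem 1.1 therefore applies with $\varepsilon'$ in place of $\varepsilon$. ∎

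## IV. CONCLUSION

Both recovery theorems of [1] hold with a single logarithmic factor, for every orthobasis and every fixed sampling set. The conditioning of $A_T$ comes from one integration by parts, the dual vector reduces to a scalar Gaussian integral, and the Bernoulli case follows from the Gaussian one. As in [1], the support is fixed and the signs are random. Recovery for all supports and signs at once is not addressed.
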